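# Large-Signal Stability of a DC Microgrid with Nested Nonlinear Distributed Control: Order-Optimal Consensus Gains under Slow Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—Converter-based DC grids need controllers whose stability can be certified from a few known quantities. This paper studies the nested controller of Skaga, Sadabadi and Bergna-Diaz for voltage containment and current sharing. Its slow-communication certificate assumes that an implicit steady-state map is strongly monotone. We replace that assumption by explicit bounds on the consensus gain $k$. Suppose that an equilibrium exists and that the inner loop is of integral type, or has a proportional channel obeying a slope condition. For $n$ generators with rating ratio $\chi$ and algebraic connectivity $\mu_2$, every sufficiently slow outer loop gives global asymptotic stability if $k\mu_2>\chi(n/4+1/2)$. The bound falls to $\chi(\sqrt{n/8}+1/2)$ for uniform outer-loop tuning, and to $5\chi(1+\ln n)$ if that loop is also leakage-free and sufficiently overdamped. No constant leakage is needed, and the bounds contain no line or load data. Unstable examples match the first two bounds to within $\chi$ (the second for even $n$), and the third in order for equal ratings. The required time-scale separation is independent of the initial state but is not computed.

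## I. Introduction

A DC microgrid should divide its load among the distributed generators (DGs) in proportion to their ratings, while every converter voltage stays within a prescribed band. The controller of [2] pursues both goals with two nested loops. A local integrator acts through a saturation, and a primal–dual consensus layer supplies its set-point. Saturation makes the steady-state coupling between the units nonlinear and nonsymmetric, which is the main obstacle to a large-signal analysis.

### A. Research Gap

Following the singular perturbation analysis of a related AC controller in [3], three DC certificates have been proposed. The one in [4] assumes fast communication and a sufficiently large permanent leakage. The one in [5] makes the inner integrator the slowest element, adds an unsaturated term to the actuator, and tunes leakages by Geršgorin estimates.

The closest result is [1, Theorem 2], which treats the usual hierarchy with slow communication. It asserts global exponential stability (G.E.S.) when the quasi-steady-state current mismatch $\mathcal M(\lambda)$ is monotone and satisfies

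$$
(\lambda-\bar\lambda)^\top\big[\mathcal M(\lambda)-\mathcal M(\bar\lambda)+\mathcal B_\lambda(\lambda-\bar\lambda)\big]\ge c\,|\lambda-\bar\lambda|^2\quad\text{for all }\lambda, \tag{1}
$$

for some $c>0$. Here $\mathcal B_\lambda$ is the optional diagonal leakage of [1, Sec. IV]. The hypothesis is examined there only numerically. The suggested remedies are to nearly remove the anti-windup term, to enlarge ratings and loads, or to add the leakage, which caused sharing errors of up to 30% in the reported simulations.

Moreover, $\mathcal M$ is bounded (Proposition 1), so (1) fails unless every DG has a positive leakage. For the controller without this leakage, [1, Theorem 2] therefore certifies no microgrid.

### B. Contributions

We prove global asymptotic stability (G.A.S.) for the same controller without (1). We assume that an equilibrium exists, that the outer loop is sufficiently slow, and that any proportional channel satisfies Assumption 2. The gain conditions of Theorem 2 and the worst-case converses of Theorem 3 are as follows.

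| Outer-loop tuning | G.A.S. if $k\mu_2$ exceeds | Unstable examples for $k\mu_2$ below |
|---|---|---|
| Arbitrary | $\chi(n/4+1/2)$ | $\chi(n/4-1/2)$ |
| Uniform | $\chi(\sqrt{n/8}+1/2)$ | $\chi(\sqrt{n/8}-1/2)$, $n$ even |
| Uniform, leakage-free, $k^2\tau_d\ge12\tau_p$ | $5\chi(1+\ln n)$ | $c\ln n$, for $\chi=1$ and infinitely many $n$ |

Under these conditions, convergence is exponential on bounded sets, and G.E.S. holds exactly when $\mathcal B_\lambda\neq0$. The proof also recovers the conclusion of [1] under (1).

The key fact is that the Jacobian of $\mathcal M$ is entrywise nonnegative with column sums at most $\chi$, whichever units are saturated. The boundary-layer Lyapunov function and the unweighted outer-loop energy are taken from [1]. Using a Laplacian gain to offset missing monotonicity is known from Nash equilibrium seeking [6], and related gain conditions appear in linear PI consensus [7]. Slow integral loops around a steady-state map are studied in [8], and M-matrix structure is used for anti-windup networks in [9].

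Section II gives the model and Section III the results. Sections IV and V discuss tuning and the test systems of [1], and Section VI concludes.

## II. System Modeling and Control Framework

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ for the spectral norm. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, the identity is $\mathbb I$, and $\Pi=\mathbb I-\mathbf 1\mathbf 1^\top/n$. Inequalities, scalar functions and $x^\pm=\max(\pm x,0)$ are understood entrywise. A bar marks an equilibrium value, and $\tilde x=x-\bar x$.

### A. Dynamical Model of DC Microgrids

As in [1], $n\ge2$ DGs feed ZI loads through RL lines:

$$
\begin{aligned}
L^{\mathcal G}\dot I^{\mathcal G}&=u-\beta^{\mathcal G}V^{\mathcal N}-R^{\mathcal G}I^{\mathcal G},\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta^{\mathcal E}V^{\mathcal N}-R^{\mathcal E}I^{\mathcal E},\\
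C^{\mathcal N}\dot V^{\mathcal N}&=\beta^{\mathcal E\top}I^{\mathcal E}+\beta^{\mathcal G\top}I^{\mathcal G}-G^{\rm cte}V^{\mathcal N}-I^{\rm cte}.
\end{aligned}\tag{2}
$$

The matrices $\mathcal Q_f=\mathrm{bdiag}\{L^{\mathcal G},L^{\mathcal E},C^{\mathcal N}\}$ and $\mathcal P_f=\mathrm{bdiag}\{R^{\mathcal G},R^{\mathcal E},G^{\rm cte}\}$ are diagonal and positive definite. The matrix $\beta^{\mathcal E}$ is the line incidence matrix, and each row of $\beta^{\mathcal G}$ is the unit vector of the bus fed by that DG. The stored energy shows that the state matrix of (2) is Hurwitz.

Let $r_i>0$ be the rated currents, $r=\mathrm{col}(r_i)$, $\Lambda=\mathrm{diag}(1/r_i)$, and $\chi=\max_ir_i/\min_ir_i$.

### B. Nonlinear Nested Distributed Control Framework

The controller of [1], with all its optional leakages, is

$$
\begin{aligned}
u&=\omega_1(v)-\omega_2\big(\Lambda I^{\mathcal G}-p(\lambda)\big),\\
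\tau\dot v&=-\gamma(v)+k_v\big(\sigma(\lambda)-\Lambda I^{\mathcal G}\big),\\
\tau_p\dot\lambda&=\Lambda I^{\mathcal G}-\sigma(\lambda)-\mathcal L\zeta-k\mathcal L\lambda-\mathcal B_\lambda(\lambda-\lambda^*),\\
\tau_d\dot\zeta&=\mathcal L\lambda-\mathcal B_\zeta\zeta,
\end{aligned}\tag{3}
$$

where

$$
\begin{gathered}
\omega_1(s)=V^*+\Delta_1\tanh(s/\Delta_1),\qquad \omega_2(s)=\Delta_2\tanh(k_ps),\\
\sigma(s)=\mathcal K_I+\Delta_I\tanh(s/\Delta_I),\qquad \gamma_i(s)=(\rho(s)+\mathcal B_i^v)s,\\
\rho(s)=\alpha\big(1+\tfrac12[\tanh (b(s-v_{\rm pos}))-\tanh (b(s+v_{\rm pos}))]\big).
\end{gathered}
$$

In [1], $p(\lambda)=\lambda$. We also allow $p=\sigma$. The constants $\Delta_1,\Delta_I,\mathcal K_I,k_v,k,\alpha,b,v_{\rm pos}$ are positive, $\Delta_2,k_p\ge0$, and $V^*>\Delta_1+\Delta_2$. The time constants $\tau,\tau_p,\tau_d$ are positive diagonal matrices. The constant leakages $\mathcal B_v,\mathcal B_\lambda,\mathcal B_\zeta$ are nonnegative diagonal matrices and may all vanish.

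Voltage containment, $|u_i-V^*|\le\Delta_1+\Delta_2$, holds by construction. Since $\rho>0$, $s\rho'(s)\ge0$, and $\rho-\alpha$ and $\rho'$ decay exponentially, each $\gamma_i'$ lies between two positive constants. Also, $\gamma_i(s)-(\alpha+\mathcal B^v_i)s$ is bounded. The closed loop is smooth and globally Lipschitz.

**Assumption 1.** $\mathcal L$ is the Laplacian of a connected, undirected, positively weighted graph.

Let $\mu_2$ be the smallest positive eigenvalue of $\mathcal L$, and define the mixing time

$$
t_{\mathcal L}=\max_j\int_0^\infty|e^{-\mathcal Lt}\Pi e_j|_1\,dt\le\frac{1+\ln n}{\mu_2}. \tag{4}
$$

For the inequality, bound the integrand by $2$ up to time $\ln n/(2\mu_2)$ and by $\sqrt n\,e^{-\mu_2t}$ afterwards.

If $\mathcal B_\zeta=0$, then $\mathbf 1^\top\tau_d\zeta$ is conserved, and shifting $\zeta$ along $\mathbf 1$ affects no other state. In that case the *state space* is a level set of this quantity, and uniqueness and stability refer to that set.

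## III. System Steady State and Stability Analysis

Let $z=\mathrm{col}(I^{\mathcal G},I^{\mathcal E},V^{\mathcal N},v)$ be the fast state, and let $T$ be the smallest diagonal entry of $\tau_p$ and $\tau_d$. In estimates for (2)–(3), the positive constants $c,C$ are independent of $\tau_p$, $\tau_d$ and the initial state. A constant $C_0$ may depend on them. All three may change from line to line.

### A. Equilibrium Analysis

For frozen $\lambda$, let $\mathrm h(\lambda)$ be the equilibrium of the $z$-dynamics, which Proposition 1 shows to be well defined. Its components for $I^{\mathcal G}$ and $v$ are $\mathrm h^I$ and $\mathrm h^v$. Put

$$
\mathcal M(\lambda)=\sigma(\lambda)-\Lambda \mathrm h^I(\lambda),\qquad J(\lambda)=\partial\mathcal M/\partial\lambda .
$$

At this equilibrium, define diagonal matrices $S,D,P,p'$ with entries

$$
S_i=\sigma'(\lambda_i),\quad D_i=\frac{k_v\omega_1'(\mathrm h_i^v)}{\gamma_i'(\mathrm h_i^v)},\quad P_i=\omega_2'\big(\mathrm h_i^I/r_i-p(\lambda_i)\big),\quad p_i'=p'(\lambda_i).
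$$

**Assumption 2** (Proportional Channel)**.** For all $i$ and $\lambda$, $\;P_i(p_i'-S_i)\le R_i^{\mathcal G}r_iS_i$.

This is automatic for the integral controller ($\Delta_2=0$), which is the base case of [1]. It is also automatic for every proportional gain if $p=\sigma$. Remark 2 treats the remaining case.

**Proposition 1** (Structure of the Quasi-Steady State)**.** *The map $\mathrm h$ is well defined, smooth, bounded and globally Lipschitz, and so is $\mathcal M$. Under Assumption 2, for every $\lambda$,*

$$
J(\lambda)\ge0,\qquad J(\lambda)\ne0,\qquad \mathbf 1^\top J(\lambda)\le\chi\mathbf 1^\top. \tag{5}
$$

*Proof.* Let $Y_{\mathcal N}=\beta^{\mathcal E\top}(R^{\mathcal E})^{-1}\beta^{\mathcal E}+G^{\rm cte}$. In steady state, (2) reduces to $u=ZI^{\mathcal G}+u_0$, where $u_0$ is constant and $Z=R^{\mathcal G}+\beta^{\mathcal G}Y_{\mathcal N}^{-1}\beta^{\mathcal G\top}\succ0$. Eliminating $v$ leaves

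$$
ZI^{\mathcal G}+u_0-\omega_1\big(\gamma^{-1}(k_v(\sigma(\lambda)-\Lambda I^{\mathcal G}))\big)+\omega_2\big(\Lambda I^{\mathcal G}-p(\lambda)\big)=0.
$$

The Jacobian in $I^{\mathcal G}$ is $Z$ plus a nonnegative diagonal matrix. The left side is thus the gradient of a strongly convex function and has exactly one zero. Its derivative in $\lambda$ is bounded, so this zero is smooth and globally Lipschitz in $\lambda$. It is bounded because $u$ is. The other components of $\mathrm h$ inherit these properties.

Differentiation gives $(Z+P\Lambda)\,\partial\mathrm h^I/\partial\lambda=DJ+Pp'$. With $Y=(Z+P\Lambda)^{-1}$, this becomes

$$
(\mathbb I+\Lambda YD)\,J=S-\Lambda YPp'. \tag{6}
$$

We use a standard fact [10, Ch. 6]: if $A$ has nonpositive off-diagonal entries and $x^\top A>0$ for some $x>0$, then $A^{-1}\ge0$.

Put $\hat R=R^{\mathcal G}+P\Lambda$ and $\Xi=Y_{\mathcal N}+\beta^{\mathcal G\top}\hat R^{-1}\beta^{\mathcal G}$. Then $\Xi\succ0$ and $\Xi^{-1}\ge0$. The Woodbury identity and $\Xi\mathbf 1=G^{\rm cte}\mathbf 1+\beta^{\mathcal G\top}\hat R^{-1}\mathbf 1$ give

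$$
Y=\hat R^{-1}-\hat R^{-1}\beta^{\mathcal G}\Xi^{-1}\beta^{\mathcal G\top}\hat R^{-1},\qquad Y\mathbf 1=\hat R^{-1}\beta^{\mathcal G}\Xi^{-1}G^{\rm cte}\mathbf 1\ge0. \tag{7}
$$

Thus $Y$ is symmetric, has nonpositive off-diagonal entries, and satisfies $Y_{ii}/r_i<1/(R_i^{\mathcal G}r_i+P_i)$.

By Assumption 2, the right side of (6) is therefore nonnegative with a positive diagonal. The matrix $A=\mathbb I+\Lambda YD$ has nonpositive off-diagonal entries, and $r^\top A=r^\top+\mathbf 1^\top YD\ge r^\top$. Hence $A^{-1}\ge0$, which gives $J\ge0$ and $J\neq0$. Finally,

$$
r^\top J\le r^\top AJ=r^\top S-\mathbf 1^\top YPp'\le r^\top,
$$

so the $j$th column sum is at most $r_j/\min_ir_i\le\chi$. ∎

Fix an equilibrium of (2)–(3), and note that the equilibrium equations do not involve $\tau_p,\tau_d$. Write

$$
\mathcal M(\lambda)-\mathcal M(\bar\lambda)=\hat J\tilde\lambda,\qquad \hat J=\int_0^1J(\bar\lambda+s\tilde\lambda)\,ds,\qquad \nu=\mathbf 1^\top\hat J\mathbf 1 .
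$$

Under Assumption 2, $\hat J$ also satisfies (5). Since $\mathbf 1^\top J\mathbf 1$ has a positive minimum on the closed unit ball around $\bar\lambda$,

$$
c\min\{1,|\tilde\lambda|^{-1}\}\le\nu\le n\chi. \tag{8}
$$

### B. Singular Perturbation Theory

Let $y=z-\mathrm h(\lambda)$ be the boundary-layer error, and let $\eta=\Lambda(I^{\mathcal G}-\mathrm h^I(\lambda))$. With $K=k\mathcal L+\mathcal B_\lambda$, the outer loop is exactly

$$
\tau_p\dot{\tilde\lambda}=w-K\tilde\lambda-\mathcal L\tilde\zeta,\qquad \tau_d\dot{\tilde\zeta}=\mathcal L\tilde\lambda-\mathcal B_\zeta\tilde\zeta, \tag{9}
$$

driven by

$$
w=\eta-\hat J\tilde\lambda=\Lambda I^{\mathcal G}-\sigma(\lambda)+\mathcal M(\bar\lambda).
$$

Because $\mathcal M$ is bounded, the reduced system need not be G.E.S., and the usual global theorem does not apply. We instead estimate the gains from $\dot\lambda$ to $y$ and from $w$ to $\dot\lambda$.

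**Lemma 1.** *Let $C_1,C_2\ge1$ and $c_1>0$. Suppose that all solutions of an autonomous system satisfy $|x(t)|\le C_1(e^{-c_1t}|x(0)|+1)$, and that those with $|x(0)|\le2C_1$ satisfy $|x(t)|\le C_2e^{-c_1t}|x(0)|$. Then all solutions satisfy $|x(t)|\le2C_1C_2e^{-c_1t}|x(0)|$.*

*Proof.* Let $|x(0)|>2C_1$. Up to time $c_1^{-1}\ln|x(0)|$, the first bound gives $|x(t)|\le2C_1e^{-c_1t}|x(0)|$. At that time the right side equals $2C_1$, and the second bound applies from then on. ∎

**Theorem 1** (Gains of the Two Subsystems)**.** *Let Assumption 1 hold, and fix an equilibrium. Every solution of (2)–(3) satisfies*

$$
|y(t)|\le Ce^{-ct}|y(0)|+C\int_0^te^{-c(t-s)}|\dot\lambda(s)|\,ds. \tag{10}
$$

*For any continuous input $w$, every solution of (9) satisfies*

$$
|\dot\lambda(t)|\le\phi(t)+\frac{|w(t)|}{T}+\int_0^tg(t-s)|w(s)|\,ds,\qquad\int_0^\infty g\le\frac CT, \tag{11}
$$

*where $g\ge0$, and $\phi$ is an exponentially decaying term due to the initial state. If $\mathcal B_\lambda\ne0$, the state matrix of (9) is Hurwitz on the state space.*

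*Proof.* *Boundary layer.* Freeze $\lambda$. The fast vector field is a block-triangular Hurwitz linear part plus a term bounded uniformly in $(z,\lambda)$. Since $\mathrm h$ is bounded, $|y(t)|\le C(e^{-ct}|y(0)|+1)$.

Let $y_f$, $y^I$ and $y^v$ be the electrical, generator-current and integrator parts of $y$. Let $\Omega_1,\Omega_2,\Gamma$ be the increments of $\omega_1,\omega_2,\gamma$ from their values at $\mathrm h(\lambda)$. The function of [1],

$$
V_f=\tfrac12y_f^\top\mathcal Q_fy_f+\sum_i\frac{r_i\tau_i}{k_v}\int_0^{y_i^v}\Omega_{1,i}(s)\,ds,
$$

satisfies

$$
\dot V_f=-y_f^\top\mathcal P_fy_f-y^{I\top}\Omega_2-\sum_i\frac{r_i}{k_v}\Omega_{1,i}\Gamma_i .
$$

Here $y^{I\top}\Omega_2\ge0$. On any ball in $y$, the slopes $\omega_1'$ and $\gamma_i'$ have positive lower bounds independent of $\lambda$. On that ball, $V_f$ is comparable to $|y|^2$ and $\dot V_f\le-c|y|^2$. Solutions starting in a given ball remain in a fixed larger one. Lemma 1 therefore gives $|y(t)|\le Ce^{-ct}|y(0)|$, globally and uniformly in $\lambda$.

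Choose $t_0$ with $Ce^{-ct_0}\le1/2$, and now let $\lambda$ vary. On $[t,t+t_0]$, compare $z$ with the solution that starts at $z(t)$ and has $\lambda$ frozen at $\lambda(t)$. The vector field and $\mathrm h$ are globally Lipschitz, so Grönwall's inequality gives

$$
|y(t+s)|\le Ce^{-cs}|y(t)|+C'\int_t^{t+s}|\dot\lambda|,\qquad0\le s\le t_0,
$$

with $C'$ depending only on $t_0$ and the Lipschitz constants. Iteration proves (10).

*Outer loop.* Let $A_s$ be the state matrix of (9). For $w=0$, the energy $\frac12\tilde\lambda^\top\tau_p\tilde\lambda+\frac12\tilde\zeta^\top\tau_d\tilde\zeta$ has derivative $-\tilde\lambda^\top K\tilde\lambda-\tilde\zeta^\top\mathcal B_\zeta\tilde\zeta$. Hence $e^{A_st}$ is bounded, and an eigenvector $(x,\xi)$ for an eigenvalue on the imaginary axis satisfies $Kx=\mathcal Lx=\mathcal B_\zeta\xi=0$.

If this eigenvalue were nonzero, (9) would give $\xi=0$ and then $x=0$. So the only possible such eigenvalue is a semisimple zero, and $A_se^{A_st}$ decays exponentially. If $\mathcal B_\lambda\ne0$, then $K\succ0$, and a null vector has $x=0$ and $\mathcal L\xi=\mathcal B_\zeta\xi=0$. On the state space this forces $\xi=0$, which proves the last claim.

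It follows that the free response of $\dot\lambda$ decays exponentially, and that the transfer matrix $H(s)$ from $w$ to $\dot\lambda$ is stable, with $H(\infty)=\tau_p^{-1}$. For imaginary $s\ne0$ we have $H(s)w=sx$, where

$$
w=\big[s\tau_p+K+\mathcal L(s\tau_d+\mathcal B_\zeta)^{-1}\mathcal L\big]x .
$$

Put $\Theta=T|s|$ and $\Theta_0=2\|K\|+2\|\mathcal L\|$. We show that $\Theta|x|\le C|w|$.

- If $\Theta\ge\Theta_0$, then $|w|\ge(\Theta-\|K\|-\|\mathcal L\|^2/\Theta)|x|\ge\Theta|x|/2$.
- If $\Theta<\Theta_0$ and $\mathcal B_\lambda\ne0$, then $\mathrm{Re}\,x^*w\ge x^*Kx\ge c|x|^2$.
- If $\Theta<\Theta_0$ and $\mathcal B_\lambda=0$, write $x=a\mathbf 1+x'$ with $\mathbf 1^\top\tau_px'=0$. Then $\mathbf 1^\top w=sa\,\mathrm{tr}\,\tau_p$, so $\Theta|a|\le|w|$. Also $\mathrm{Re}\,x'^*w\ge k\mu_2|\Pi x'|^2$. The vector $x'$ is obtained from $\Pi x'$ by subtracting a weighted mean of its entries, so $|x'|\le(1+\sqrt n)|\Pi x'|$. Hence $|x'|\le C|w|$.

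Thus $\|H\|_\infty\le C/T$. The impulse response of a stable, strictly proper rational matrix has $L^1$ norm at most twice the sum of its Hankel singular values, and each of these is at most its $H_\infty$ norm [11, Ch. 4]. Applying this to $H-\tau_p^{-1}$, whose degree is at most $2n$, proves (11). ∎

By Young's convolution inequality, (10) and (11) give, for $q\in\{1,2\}$ and all $t\ge0$,

$$
\int_0^t\big(|y|^q+|\eta|^q+|\dot\lambda|^q\big)\le C_0+\frac C{T^q}\int_0^t|w|^q. \tag{12}
$$

### C. Lyapunov Stability Analysis

The next lemma, proved in the Appendix, bounds the lack of monotonicity by the disagreement between the DGs. Put

$$
\kappa=\sqrt{n/8}+\tfrac12,\qquad W_\kappa=\Pi+3\kappa\,\mathbf 1\mathbf 1^\top/n .
$$

**Lemma 2.** *If $J\ge0$ and $\mathbf 1^\top J\le\chi\mathbf 1^\top$, then for all $x\in\mathbb R^n$,*

$$
x^\top Jx\ge-\chi\Big(\frac n4+\frac12\Big)|\Pi x|^2,\qquad x^\top W_\kappa Jx\ge-\chi\kappa\,|\Pi x|^2 .
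$$

We call a diagonal matrix *uniform* if it is a multiple of $\mathbb I$, and then identify it with a scalar.

**Theorem 2** (Global Stability)**.** *Let Assumptions 1 and 2 hold, and suppose that (2)–(3) has an equilibrium. Fix all parameters except $\tau_p,\tau_d$, and consider any one of the following settings.*

- *(G1) $k\mu_2>\chi(n/4+1/2)$.*
- *(G2) $k\mu_2>\chi(\sqrt{n/8}+1/2)$, and $\tau_p,\mathcal B_\lambda$ are uniform.*
- *(G3) $k\ge5\chi t_{\mathcal L}$, $\mathcal B_\lambda=\mathcal B_\zeta=0$, and $\tau_p,\tau_d$ are uniform with $k^2\tau_d\ge12\tau_p$. By (4), the gain condition holds if $k\mu_2\ge5\chi(1+\ln n)$.*

*Then there is $\varepsilon^*>0$ such that the following hold for all $\tau_p,\tau_d$ allowed by the setting with $T>\varepsilon^*$.*

1. *The equilibrium is unique and G.A.S. It is exponentially stable on every bounded set of initial states, with a rate independent of the set.*
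2. *It is G.E.S. if and only if $\mathcal B_\lambda\ne0$.*

*The same conclusions hold if Assumption 2 and (G1)–(G3) are replaced by (1).*

*Proof.* Write $\tilde\lambda=a\mathbf 1+\delta$ with $\delta=\Pi\tilde\lambda$.

*Step 1: eventual tracking.* The input $u$ is bounded and (2) is Hurwitz. Hence $w$ is bounded, and $\limsup_{t\to\infty}|w|\le C$. By Theorem 1, $\dot\lambda$ is bounded and

$$
\limsup_{t\to\infty}|\eta(t)|\le C/T. \tag{13}
$$

*Step 2: settings (G1), (G2) and (1).* Take $W=W_\kappa$ under (G2), and $W=\mathbb I$ otherwise. In each case $W\mathcal L=\mathcal L$, $W\tau_p\succ0$ and $W\mathcal B_\lambda\succeq0$. The function

$$
W_s=\tfrac12\tilde\lambda^\top W\tau_p\tilde\lambda+\tfrac12\tilde\zeta^\top\tau_d\tilde\zeta
$$

therefore satisfies

$$
\dot W_s\le-E+\tilde\lambda^\top W\eta,\qquad E=\tilde\lambda^\top(W\hat J+W\mathcal B_\lambda+k\mathcal L)\tilde\lambda .
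$$

We claim that, for some $c_*>0$ independent of $\tau_p,\tau_d$,

$$
E\ge c_*\psi,\qquad\psi=\min\{|\tilde\lambda|^2,|\tilde\lambda|\}. \tag{14}
$$

Under (1) this is immediate. Under (G1) or (G2), Lemma 2 gives $E\ge c|\delta|^2$, which proves (14) when $|\delta|\ge|a|/2$. When $|\delta|<|a|/2$, all entries of $\tilde\lambda$ and $W\tilde\lambda$ have the sign of $a$ and modulus at least $|a|/2$. Since $\hat J\ge0$, we get $E\ge\nu a^2/4\ge\nu|\tilde\lambda|^2/(4n+1)$. Now (8) proves (14).

By (13), if $T$ exceeds a constant independent of the solution, then eventually $\|W\||\eta|\le c_*/2$. Move the time origin to such an instant. Use this bound when $|\tilde\lambda|\ge1$, and Young's inequality when $|\tilde\lambda|<1$, to obtain

$$
\dot W_s\le-\tfrac12c_*\psi+C|\eta|^2 .
$$

As $\mathcal M$ is bounded and Lipschitz, $|\hat J\tilde\lambda|^2\le C\psi$. Integrating and using (12),

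$$
\int_0^t(\psi+|w|^2)\le C_0+C\int_0^t|\eta|^2\le C_0+\frac C{T^2}\int_0^t|w|^2 .
$$

For $T^2>2C$, it follows that $w\in L^2$ and $\psi\in L^1$. Since $\dot\lambda$ is bounded, Barbalat's lemma gives $\tilde\lambda\to0$.

*Step 3: setting (G3).* Summing the first equation of (9) gives $n\tau_p\dot a=-\nu a-\mathbf 1^\top\hat J\delta+\mathbf 1^\top\eta$. By (5), almost everywhere,

$$
n\tau_p\frac{d|a|}{dt}\le-\nu|a|+\chi|\delta|_1+|\eta|_1,\qquad|w|_1\le\nu|a|+\chi|\delta|_1+|\eta|_1 . \tag{15}
$$

Therefore

$$
\int_0^t|w|_1\le C_0+2\chi\int_0^t|\delta|_1+2\int_0^t|\eta|_1. \tag{16}
$$

Let $k_\pm=\frac12\big(k\pm\sqrt{k^2-4\tau_p/\tau_d}\big)>0$. By partial fractions, the impulse response of (9) from $w$ to $\delta$ is

$$
\frac{k_+e^{-k_+\mathcal Lt/\tau_p}-k_-e^{-k_-\mathcal Lt/\tau_p}}{\tau_p(k_+-k_-)}\,\Pi .
$$

The time integral of the $\ell_1$ norm of each column is at most $2t_{\mathcal L}/(k_+-k_-)$, and the free response of $\delta$ decays exponentially. Since $k_+-k_-\ge k\sqrt{2/3}$ and $k\ge5\chi t_{\mathcal L}$,

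$$
2\chi\int_0^t|\delta|_1\le C_0+\sqrt{\tfrac{24}{25}}\int_0^t|w|_1 .
$$

Together with (12) and (16), this gives

$$
\Big(1-\sqrt{\tfrac{24}{25}}-\frac CT\Big)\int_0^t|w|_1\le C_0 .
$$

For large $T$, the signals $w,\delta,\eta$ are thus integrable, and so is $\nu|a|$ by (15). By (8), $\min\{|\tilde\lambda|,1\}$ is integrable. Barbalat's lemma again gives $\tilde\lambda\to0$.

*Step 4: the remaining states.* In every setting, (12) gives $\dot\lambda\in L^q$ with $q=1$ or $2$, so $y\to0$ by (10). Then $w\to0$, and $\dot\lambda\to0$ by (11). Equation (9) yields $\mathcal L\tilde\zeta\to0$.

If $\mathcal B_\zeta=0$, then $\mathbf 1^\top\tau_d\tilde\zeta=0$. Otherwise, (9) gives $\tilde\zeta_i\to0$ for an index with positive leakage. In both cases $\tilde\zeta\to0$. The equilibrium is therefore globally attractive, and hence unique.

*Step 5: local exponential stability.* Multiply an initial deviation by $\epsilon$, divide the resulting deviation by $\epsilon$, and let $\epsilon\to0$. The limit solves the linearized system, and convergence is uniform on compact time intervals, derivatives included. Hence (10), and with it (12), holds for the linearization with the same $c,C$. Here $y=\tilde z-(\partial\mathrm h/\partial\lambda)(\bar\lambda)\tilde\lambda$ and $\hat J=J(\bar\lambda)$. Likewise, (14) becomes $E\ge c_*|\tilde\lambda|^2$.

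The integral estimates of Step 2 now apply with $\psi=|\tilde\lambda|^2$, and they no longer need (13). Those of Step 3 apply with a constant $\nu>0$. Thus $\tilde\lambda$ and $w$ lie in $L^q$ along every solution of the linearization. Being exponential polynomials, they tend to zero, and Step 4 handles the other states. So the linearization is Hurwitz.

Local exponential stability and global attractivity give G.A.S. Solutions from a bounded set then stay bounded and enter the region of exponential convergence within a common time. This proves statement 1.

*Step 6: G.E.S.* If $\mathcal B_\lambda\ne0$, Theorem 1 shows that the closed loop is a block-triangular Hurwitz linear system plus a bounded term. Statement 1 and Lemma 1 give G.E.S.

If $\mathcal B_\lambda=0$, take $\tilde\lambda(0)=N\mathbf 1$ with all other states at equilibrium. Then $|w|\le C$ for all $t$ and $N$, so $\mathbf 1^\top\tau_p\tilde\lambda(t)\ge N\,\mathrm{tr}\,\tau_p-Ct$. For each fixed $t$, this gives $\liminf_{N\to\infty}|\tilde\lambda(t)|/N\ge1$, which excludes G.E.S. ∎

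### D. Sharpness of the Gain Conditions

In this subsection $\Delta_2=0$ and all constant leakages vanish. We first construct grids in which one saturated DG absorbs the current mismatch of a whole cluster.

**Lemma 3.** *Partition $n\ge3$ DGs into one or two clusters, and let DG $i$ be the hub of cluster $i$. Give the hubs rating $1$ and all other DGs rating $\chi$. Let $r^{(i)}$ equal $r$ on cluster $i$ and zero elsewhere. Then there are connected microgrids with an equilibrium at $\bar\lambda=0$ for which $J(0)$ is arbitrarily close to $J_0=\sum_ie_ir^{(i)\top}$.*

*Proof.* Give each DG its own bus. Fix $R^{\mathcal G}$ and a connected set of lines within each cluster. Let all load conductances equal $1/N$, and if there are two clusters, join them by one line of conductance $1/N$. By (7), as $N\to\infty$, the matrix $Y$ tends to a block-diagonal matrix $Y_0$ whose blocks are Laplacians of connected graphs on the clusters.

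With two hubs, take $\bar v=(N,-N,0,\dots,0)$. With one hub, take $\bar v_1=N$ and $\gamma(\bar v_j)=-\gamma(N)/(n-1)$ for $j>1$. In both cases $\mathbf 1^\top\gamma(\bar v)=0$. The function $\gamma/\alpha$ is independent of $\alpha$ and differs from the identity by a bounded function. Hence $|\bar v_j|\le N/2+O(1)$ away from the hubs. Choose $\alpha=e^{-3N/(2\Delta_1)}$. Then

$$
D_j=k_v\,\mathrm{sech}^2(\bar v_j/\Delta_1)/\gamma'(\bar v_j)
$$

tends to $0$ at the hubs and to $\infty$ elsewhere.

Set $\Lambda\bar I^{\mathcal G}=\mathcal K_I\mathbf 1-\gamma(\bar v)/k_v$. The three steady-state equations of (2) define $\bar V^{\mathcal N}$, $\bar I^{\mathcal E}$ and $I^{\rm cte}$ in turn. The equation $\mathcal L\bar\zeta=-\gamma(\bar v)/k_v$ is solvable, so we have an equilibrium. If $R^{\mathcal G}$ and the line conductances were fixed small enough, its bus voltages and load currents are positive for large $N$.

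Let $F=(\mathbb I+D)^{-1}$, which tends to the coordinate projector $F_0$ onto the hubs. Since $S=\mathbb I$ at $\lambda=0$, (6) gives

$$
J(0)=F\,[F+\Lambda Y(\mathbb I-F)]^{-1}.
$$

The bracket tends to $A_0=F_0+\Lambda Y_0(\mathbb I-F_0)$. This matrix is block triangular, with an identity block and a row-scaled grounded Laplacian, so it is invertible. Moreover, $r^{(i)\top}\Lambda Y_0=0$, so $r^{(i)\top}A_0=e_i^\top$. Hence $J(0)\to F_0A_0^{-1}=J_0$. ∎

**Theorem 3** (Instability below the Thresholds)**.** *In each case below, the remaining parameters can be chosen so that Assumptions 1 and 2 hold and the closed loop has an unstable equilibrium. It remains unstable when $\tau_p$ and $\tau_d$ are multiplied by any common factor larger than one.*

- *(U1) $n\ge3$, $\chi\ge1$, and $k,\mu_2>0$ satisfy $k\mu_2<\chi(n/4-1/2)$.*
- *(U2) $n\ge4$ is even, $\chi\ge1$, and $k,\mu_2>0$ satisfy $k\mu_2<\chi(\sqrt{n/8}-1/2)$. Here $\tau_p,\tau_d$ can be taken uniform.*
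- *(U3) $n\ge3$ and $\chi=1$. The communication graph is any connected unit-weight graph with diameter $\ell$ and maximum degree $d$, and $0<k<\ell/(2d)-2/\mu_2$. Here $\tau_p,\tau_d$ can be taken uniform with $k^2\tau_d\ge12\tau_p$.*

*Proof.* For $\tau_d=\theta^{-1}\mathbb I$, the nonzero eigenvalues of (9) with $w=-J_0\tilde\lambda$ are the nonzero roots of

$$
\det\big(s^2\tau_p+s(J_0+k\mathcal L)+\theta\mathcal L^2\big)=0. \tag{17}
$$

It suffices to find a root with positive real part. By Lemma 3, such a root persists for the Jacobian $J(0)$ of an actual microgrid, whose fast linearization is Hurwitz by the proof of Theorem 1. When $\tau_p,\tau_d$ are multiplied by a factor tending to infinity, the rescaled slow eigenvalues of the full linearization converge to those of the reduced one [12, Ch. 2]. The equilibrium is therefore unstable for all sufficiently large factors.

For (U1) and (U2), suppose that $\mathcal L^2x=\varpi^2\tau_px$, where $x$ is real and $\varpi^2>0$ is a simple eigenvalue of this pencil. Substitute $s=\sqrt\theta\,\hat s$ in (17). First-order perturbation of the simple root $\hat s=\mathrm i\varpi$ gives a root with

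$$
\mathrm{Re}\,s=-\frac{x^\top(J_0+k\mathcal L)x}{2x^\top\tau_px}+O(\theta^{-1/2}),\qquad\theta\to\infty .
$$

So it is enough to find such an $x$ with $x^\top(J_0+k\mathcal L)x<0$.

*(U1).* Take one cluster, $\mathcal L=\mu_2\Pi$, $\tau_p=\mathrm{diag}(n-1,1,\dots,1)$ and $x=(-1,1,\dots,1)^\top$. Then $\Pi x=\frac2n\tau_px$. The other eigenvalues of the pencil $(\Pi,\tau_p)$ are $0$, once, and $1$, with multiplicity $n-2$. So $2/n$ is simple. Furthermore,

$$
x^\top(J_0+k\mathcal L)x=1-\chi(n-1)+4k\mu_2\tfrac{n-1}n\le-\chi(n-2)+4k\mu_2<0 .
$$

*(U2).* Take $\tau_p=\mathbb I$ and two clusters of size $m+1=n/2$. Put $t=\sqrt{n/2}-1$, so that $m=t(t+2)$. On cluster 1, let $x$ equal $-t$ at the hub and $1$ elsewhere. Use the opposite signs on cluster 2. Then $x\perp\mathbf 1$ and

$$
\frac{x^\top J_0x}{|x|^2}=-\frac{t(\chi m-t)}{m+t^2}\le-\chi\frac{t(m-t)}{m+t^2}=-\frac{\chi t}2<-k\mu_2 .
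$$

For small $\epsilon>0$, the matrix $\mathcal L=\mu_2\Pi+\epsilon(\Pi-xx^\top/|x|^2)$ is the Laplacian of a weighted complete graph. Its smallest positive eigenvalue is $\mu_2$, which is simple with eigenvector $x$.

*(U3).* Take $\tau_p=\mathbb I$, and label two nodes at distance $\ell$ as 1 and 2. Let $f\perp\mathbf 1$ solve $\mathcal Lf=e_1-e_2$. By the maximum principle $f_1>0>f_2$, and the spectral bound gives $f_1-f_2\le2/\mu_2$. If $\varphi_j$ is the graph distance from $j$ to node 2, then $|(\mathcal L\varphi)_j|\le d$. Hence $\ell=\varphi^\top\mathcal Lf\le d|f|_1$.

Let cluster 1 consist of node 1 and all $j\ne2$ with $f_j<0$, and let cluster 2 be the rest. Then

$$
r^{(1)\top}f=f_1-f_2-\tfrac12|f|_1\le\frac2{\mu_2}-\frac\ell{2d}<-k .
$$

The subspace $\mathbf 1^\perp$ is invariant under $J_0$, which acts on it as $(e_1-e_2)r^{(1)\top}$. On this subspace,

$$
\det(J_0+k\mathcal L)=\det(k\mathcal L)\big(1+r^{(1)\top}f/k\big)<0 .
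$$

So $J_0+k\mathcal L$ has a negative eigenvalue, and (17) has a positive root at $\theta=0$. That root stays in the open right half-plane for small $\theta\in(0,k^2/12]$. ∎

There are arbitrarily large 3-regular graphs with $\mu_2$ bounded away from zero [13], and their diameter is at least $\log_2(n/3)$. On these graphs, for large $n$, (U3) gives unstable examples whenever $k\mu_2\le c\ln n$, with an absolute constant $c>0$. The logarithm in (G3) therefore cannot be removed.

## IV. Practical Guidelines for Stability Guarantees

**Remark 1** (Existence of the Equilibrium)**.** If $\mathcal B_\lambda=\mathcal B_\zeta=0$, equilibria correspond to zeros of the scalar function $a\mapsto\mathbf 1^\top\mathcal M(a\mathbf 1)$. Under Assumption 2 this function is strictly increasing, so existence amounts to a sign change. If $\mathcal B_\lambda\ne0$, the vector field is an invertible linear map plus a bounded term, and Brouwer's theorem supplies an equilibrium.

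**Remark 2** (Proportional Channel)**.** Let $p(\lambda)=\lambda$, and let $m_i$ be an upper bound on $|\mathrm h_i^I|/r_i$. We have $(1-S_i)/S_i=\sinh^2(\lambda_i/\Delta_I)$ and $\cosh(s+s')\le e^{|s'|}\cosh s$. Assumption 2 therefore holds if

$$
k_p\Delta_I\ge1\quad\text{and}\quad\Delta_2k_pe^{2k_pm_i}\le R_i^{\mathcal G}r_i\ \text{ for all }i.
$$

Some restriction is unavoidable. Take identical DGs on separate buses with identical loads, and no constant leakages. Then $v=\zeta=0$ and $\lambda=a\mathbf 1$ give an equilibrium whenever

$$
(R_i^{\mathcal G}+1/G_i^{\rm cte})\,r_i\sigma(a)+\omega_2(\sigma(a)-a)=V^*+I_i^{\rm cte}/G_i^{\rm cte}.
$$

The left side increases at $a=0$. For large $\Delta_2k_p$, it decreases at the fixed point of $\sigma$. Some loads then produce several equilibria, whatever the value of $k$. Choosing $p=\sigma$ avoids this.

**Remark 3** (Anti-Windup and Leakage)**.** The gain conditions do not involve $\alpha$, so the anti-windup term need not be weakened. A small $\alpha$ is also no network-independent substitute for consensus gain, since the examples of Theorem 3 have $\alpha\to0$. Under (G1), an arbitrarily small leakage $\mathcal B_\lambda$ at a single DG suffices for G.E.S.

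**Remark 4** (Large Networks)**.** For $n=10^4$ and $\chi=1$, a uniform outer loop lowers the sufficient value of $k\mu_2$ from about $2500$ to about $36$. The logarithmic bound is smaller than (G2) only for still larger $n$, but $t_{\mathcal L}$ can be well below its estimate (4). For example, $\mathcal L=\mu_2\Pi$ has $t_{\mathcal L}<2/\mu_2$, so $k\mu_2\ge10\chi$ meets the gain condition of (G3) for every $n$.

## V. Case Studies

We apply Theorem 2 to the test systems of [1] with the integral inner loop. The conclusions assume that an equilibrium exists and that $T>\varepsilon^*$. We do not claim that the time constants simulated in [1] exceed $\varepsilon^*$.

### A. Case Study 1: Four-Generator Microgrid

The ratings are 12, 4, 8 and 8 A, so $\chi=3$. With the gain $k=10$ of [1], condition (G1) reads $\mu_2>0.45$. Every connected four-node graph with weights at least one has $\mu_2\ge2-\sqrt2>0.58$.

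On any such graph, Theorem 2 gives G.A.S. for all five parameter schemes of [1], with arbitrary unequal time constants above $\varepsilon^*$. This includes Scheme 1, with the original ratings, loads and anti-windup gain, for which the monotonicity test in [1] fails. Scheme 5, which has $\mathcal B_\lambda\ne0$, is G.E.S.

### B. Case Study 2: Modified IEEE 33-Bus System

The six DGs have ratings between 0.75 and 3 MVA, so $\chi=4$. Condition (G1) reads $k\mu_2>8$, and (G2) reads $k\mu_2>2+2\sqrt3\approx5.46$. Neither check uses the line or load parameters.

## VI. Conclusion and Further Work

For the nested controller with slow communication, an explicit consensus-gain condition can replace the monotonicity hypothesis of [1], provided an equilibrium exists and the proportional channel satisfies Assumption 2. No constant leakage is needed for G.A.S. The worst-case requirement on $k\mu_2$ has order $n$, $\sqrt n$ or $\ln n$, depending on how the outer loop is tuned. In the first two regimes the leading constants are exact.

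As in [1], the threshold $\varepsilon^*$ depends on the network and is not computed. An explicit estimate of it, constant-power loads and higher-order converter models are left for further work.

## Appendix: Proof of Lemma 2

Dividing $J$ by $\chi$, we may assume $\chi=1$. Write $x=a\mathbf 1+\delta$ with $\delta=\Pi x$. Both claims are clear if $\delta=0$. Otherwise, relabel so that $x_1$ is the smallest entry and $x_2$ the largest. The columns of $J$ are nonnegative with sums at most one, so for every $\xi\in\mathbb R^n$,

$$
-\xi^\top Jx\le(\min_i\xi_i)^-\,|x^+|_1+(\max_i\xi_i)^+\,|x^-|_1. \tag{18}
$$

*First inequality.* If $x$ does not change sign, then $x^\top Jx\ge0$. Otherwise $x_1<0<x_2$, and (18) with $\xi=x$ gives

$$
-4x^\top Jx\le\sum_{x_j>0}(x_j-x_1)^2+\sum_{x_j<0}(x_j-x_2)^2 .
$$

Each unordered pair occurs at most once, except $\{1,2\}$, which occurs twice. Since $\sum_{i<j}(x_i-x_j)^2=n|\delta|^2$ and $(x_1-x_2)^2\le2|\delta|^2$, the right side is at most $(n+2)|\delta|^2$.

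*Second inequality.* Replacing $x$ by $-x$ before relabeling, assume $a\ge0$. Put $t_1=-\delta_1$ and $t_2=\delta_2$, both positive. Let $\Phi$ be the right side of (18) for $\xi=W_\kappa x=3\kappa a\mathbf 1+\delta$. We show that $\Phi\le\kappa|\delta|^2$. Note that $\kappa\ge1$ and $\kappa(\kappa-1)=(n-2)/8$.

*Case $t_1\ge3\kappa a$.* Here $x_1\le0\le x_2$. Put $t=t_1+t_2$, $s=x_1+x_2=2a-t_1+t_2$, and $\varrho^2=\sum_{j\ge3}x_j^2$. Using $|x^\pm|_1=(|x|_1\pm na)/2$,

$$
\Phi=\tfrac12t|x|_1-\tfrac12nas+(1-3\kappa)na^2 .
$$

By Cauchy–Schwarz, $|x|_1\le t+\sqrt{n-2}\,\varrho$. The arithmetic–geometric mean inequality gives $\frac12\sqrt{n-2}\,t\varrho\le\frac12(\kappa-1)t^2+\kappa\varrho^2$. Hence

$$
\tfrac12t|x|_1\le\kappa\big(\tfrac12t^2+\varrho^2\big)=\kappa\big(|\delta|^2+na^2-\tfrac12s^2\big).
$$

Since $-\frac12(\kappa s^2+nas)\le n^2a^2/(8\kappa)$,

$$
\Phi\le\kappa|\delta|^2+na^2\Big(1-2\kappa+\frac n{8\kappa}\Big)=\kappa|\delta|^2+na^2\Big(\frac1{4\kappa}-\kappa\Big)\le\kappa|\delta|^2 .
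$$

*Case $t_1<3\kappa a$.* Now $\Phi=(t_2+3\kappa a)|x^-|_1$. From $x_j^-=(\delta_j^--a)^+$ we get

$$
a|x^-|_1\le\tfrac14|\delta^-|^2,\qquad|x^-|_1\le|\delta^-|_1 .
$$

Let $\upsilon=\delta^++\frac12\delta^-$. Then $\upsilon_2=t_2$, and $|\delta^-|_1=\frac23\mathbf 1^\top\upsilon$ because $\mathbf 1^\top\delta=0$. The symmetric part of $e_2\mathbf 1^\top$ has largest eigenvalue $(1+\sqrt n)/2$, so

$$
t_2|x^-|_1\le\tfrac23\upsilon_2\mathbf 1^\top\upsilon\le\frac{1+\sqrt n}3|\upsilon|^2\le\kappa\big(|\delta^+|^2+\tfrac14|\delta^-|^2\big).
$$

Adding $3\kappa a|x^-|_1\le\frac34\kappa|\delta^-|^2$ gives $\Phi\le\kappa|\delta|^2$. ∎
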